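# Kernel mean embeddings determine every dimension-free depth measure in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction regions for functional responses can be built from kernel depth, whose estimation error does not depend on the dimension. Which other depth measures share this property? We answer this question for bounded responses. An isometry-invariant, continuous depth can be estimated at a dimension-free rate, by any method, if and only if it is a uniformly continuous function of the Laplace kernel mean embedding. The proof rests on a sharp coupling theorem. When two embeddings are within $\eta$, samples of size $n$ can be matched, up to a rotation, within distance of order $n/\log(1/\eta)$, and this order cannot be improved. A Müntz condition identifies exactly the radial kernels that can replace the Laplace kernel, and the Gaussian kernel fails it. We also characterize the rotation-invariant families of regions that can be learned in arbitrary dimension. Finally, one conditional mean embedding yields prediction regions with conditional coverage for every dimension-free depth.

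## 1 Introduction

A depth measure orders the points of a sample space from the center of a distribution outwards [1]. Li and Liu [2] used this order to construct multivariate tolerance regions, and Nieto-Reyes and Battey [3] gave axioms for depth in function spaces.

Infinite dimension is a serious obstacle, since several classical depths degenerate there [4]. Positive results have been obtained for one depth at a time. Wynne and Nagy [5] identified the $h$-depth with a kernel mean embedding and deduced uniform convergence at a dimension-free rate. A dimension-invariant consistency result for spatial depth appears in [6].

Matabuena, Ghosal, Mozharovskyi, Madrid Padilla and Onnela [7] built conformal prediction regions for Hilbert-valued responses from conditional kernel depth. They motivate the construction by its resistance to the curse of dimensionality, and they observe that other depths could be substituted. Their conditional guarantee assumes uniform consistency of a second regression, which estimates the distribution of the depth. This raises two questions. Can another depth escape the curse of dimensionality while seeing something that the embedding misses? Does the embedding already contain what is needed for calibration?

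We show that, for a suitable kernel, the answers are no and yes. Being characteristic, as the Gaussian kernel is [8], does not make a kernel suitable.

The closest earlier result in spirit is the theorem that a graph parameter is testable exactly when it is continuous in the cut metric [9]. Our resampling step is borrowed from that theory. Qualitative limit theories for random Gram and distance matrices are given in [10, 11]. In statistics, [12] describes the discrepancies that kernel tests detect in high dimension, whereas we bound every invariant procedure that is stable under small perturbations of the data. Our examples exploit the simplex geometry of high-dimensional samples [13]. The quantitative proofs use Jackson-type smoothing [14] and moment matching [15].

### 1.1 Motivating example: Two populations with the same Gaussian depth

The application in [7] compares a person's activity curve with a reference region built from a Gaussian kernel, $k(y,z)=e^{-s\|y-z\|^2}$. Consider two stylized populations of residual curves. Let $e$ be uniform on $N$ orthonormal functions, and fix $\beta\in(0,1)$.

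- Under $Q_N$, the curve is $0$ with probability $1-\beta$ and $e/2$ otherwise.
- Under $P_N$, the curve is $\sqrt t\,e$, where $\exp(-st)=1-\beta+\beta\exp(-s/4)$. Thus $0<t<1/4$.

Since $\mathbb E|\langle y,e\rangle|\le\|y\|N^{-1/2}$, both kernel depths converge to $\exp(-st-s\|y\|^2)$, uniformly on bounded sets. The two embeddings therefore merge as $N\to\infty$. However, the depth region calibrated under $P_N$ tends to the ball of radius $\sqrt t$, whatever the nominal level. Its coverage under $Q_N$ is eventually $1-\beta$, which can be as small as we wish. Theorem 6 rules this out for the Laplace kernel, up to an arbitrarily small slack in the threshold.

### 1.2 Notation and problem definition

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension. Responses lie in $\mathcal Y=\{y:\|y\|\le1/2\}$, and $\mathcal P$ is the set of Borel probability measures on $\mathcal Y$. Since $\mathcal H$ contains every $\mathbb R^d$, a bound that is uniform over $\mathcal P$ holds in all dimensions. A *rotation* is a surjective linear isometry. We write $\widehat P_n$ for the empirical measure of $n$ independent observations from $P$. The letters $c,C$ denote positive absolute constants that may change from line to line.

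A *radial kernel* is a function
$$
k(y,z)=\int_{(0,\infty)}e^{-s\|y-z\|^2}\,\nu(ds),
$$
where $\nu$ is a probability measure. Up to scaling and an additive constant, these are all the continuous positive definite functions of the distance on $\mathcal H$ [16]. Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$. The kernel mean embedding, or kernel depth, is $\mu_P=D_k(\cdot;P)=\int k(\cdot,z)P(dz)$. Put $\gamma_k(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H_k}$. With $\sigma=P-Q$,
$$
\gamma_k(P,Q)^2=\int m_\sigma\,d\nu,\qquad m_\sigma(s)=\iint e^{-s\|y-z\|^2}\sigma(dy)\sigma(dz)\ge0. \tag{1}
$$
For $P,Q\in\mathcal P$ we have the standard bounds
$$
\tfrac12\gamma_k(P,Q)^2\le\sup_{y\in\mathcal Y}|D_k(y;P)-D_k(y;Q)|\le\gamma_k(P,Q),\qquad \mathbb E\,\gamma_k(\widehat P_n,P)^2\le\frac1n. \tag{2}
$$
The Laplace kernel $\ell(y,z)=e^{-\|y-z\|}$ has mixing density $(4\pi)^{-1/2}s^{-3/2}e^{-1/(4s)}$. We abbreviate $\gamma=\gamma_\ell$.

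Of the depth axioms in [3, 7], we need only invariance and continuity.

**Definition 1.** A *depth measure* assigns a number $D(y;P)\in[0,1]$ to each $y\in\mathcal H$ and each law $P$ with bounded support, so that:

1. $D(Ty;P\circ T^{-1})=D(y;P)$ for every surjective isometry $T$ of $\mathcal H$;
2. $D(y;P_j)\to D(y;P)$ whenever $P_j\to P$ weakly and the supports lie in a common ball.

Translating $y$ to the origin shows that $D$ is jointly continuous on $\mathcal Y\times\mathcal P$.

**Definition 2.** A depth measure is *dimension-free* if there are estimators $T_n$ whose risks satisfy
$$
r_n:=\sup_{P\in\mathcal P}\sup_{y\in\mathcal Y}\mathbb E\,|T_n(y;Y_1,\dots,Y_n)-D(y;P)|\longrightarrow0 .
$$

The estimators need not be continuous or invariant, and the rate may be arbitrarily slow. Our goal is to describe all dimension-free depths.

### 1.3 Summary of contributions

1. We characterize the dimension-free depths by uniform continuity in the Laplace embedding (Theorem 1).
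2. We find, up to absolute constants, how closely the embedding determines a sample of any size (Theorem 2). This gives the optimal modulus of continuity for depths with stable estimators and polynomial rates (Corollary 3).
3. We determine all radial kernels for which the characterization holds (Theorem 4).
4. We show that learnable rotation-invariant families of regions are approximated by kernel level sets (Theorem 5).
5. We obtain conditional coverage from a single regression, for every dimension-free depth (Theorem 6).

All proofs are in the Appendix.

## 2 Dimension-free uncertainty quantification

### 2.1 Depth measures and kernel mean embeddings

**Theorem 1 (Characterization).** *For a depth measure $D$, the following are equivalent.*

*(a) $D$ is dimension-free.*

*(b) The sample depth converges uniformly in both the point and the law:*
$$
\sup_{P\in\mathcal P}\mathbb E\sup_{y\in\mathcal Y}|D(y;\widehat P_n)-D(y;P)|\longrightarrow0 .
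$$

*(c) For every $\varepsilon>0$ there is $\eta>0$ such that, for all $P,Q\in\mathcal P$,*
$$
\gamma(P,Q)\le\eta\quad\Longrightarrow\quad\sup_{y\in\mathcal Y}|D(y;P)-D(y;Q)|\le\varepsilon .
$$

By (2), statement (c) says that $D(\cdot;P)$ is a uniformly continuous transform of the Laplace depth $D_\ell(\cdot;P)$, with the supremum norm on both sides.

*Remark.* The theorem can be used in both directions. Suppose a depth is the expectation of a continuous function of the distances among $y$ and a fixed number of observations. Smoothed lens and spatial depths are built from such expectations. A U-statistic gives (a), so (b) follows without an entropy calculation.

For a negative example, let $D(y;P)=1/(1+W_1(P,P^y))$, where $P^y$ is the reflection of $P$ through $y$ and $W_1$ is the Wasserstein distance. Take orthonormal $e_1,\dots,e_N$. The uniform laws on $\{e_i/2\}$ and on $\{\pm e_i/2\}$ have $\gamma^2\le1/N$, while their depths at $0$ differ by at least $0.4$. Hence no estimator of this depth is dimension-free.

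*Remark.* Each standing assumption is needed.

- Without continuity, $P(\|Y-y\|\in\mathbb Q)$ satisfies (a) but not (c).
- Without invariance, the same is true of $\mathbb E\min(1,\|\Pi Y\|)$, where $\Pi$ projects onto a subspace of infinite dimension and codimension.
- Without a bound on the responses, all laws spread evenly over many distant points have embeddings near zero. The estimable quantity $\mathbb E\cos^2\|Y_1-Y_2\|$ still distinguishes some of them.

### 2.2 How closely the embedding determines a sample

For $\mathbf y,\mathbf y'\in\mathcal H^n$, the Procrustes distance is
$$
\Delta(\mathbf y,\mathbf y')=\inf_{U\text{ rotation}}\Big(\frac1n\sum_{i=1}^n\|Uy_i-y_i'\|^2\Big)^{1/2}.
$$

**Theorem 2 (Sharp coupling).** *Let $n\ge1$ and $0<\eta\le1/2$, and put*
$$
\theta=\min\Big\{1,\frac{n}{\log(1/\eta)}\Big\}.
$$

*(i) Let $P_i,Q_i$ be laws on the unit ball with $\gamma(P_i,Q_i)\le\eta$ for $i=1,\dots,n$. Then $\mathbf Y\sim\bigotimes_iP_i$ and $\mathbf Y'\sim\bigotimes_iQ_i$ can be coupled so that $\mathbb E\Delta(\mathbf Y,\mathbf Y')\le C\theta$.*

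*(ii) There are $P,Q\in\mathcal P$ with $\gamma(P,Q)\le\eta$ such that every coupling of $P^{\otimes n}$ and $Q^{\otimes n}$ satisfies $\mathbb P\{\Delta(\mathbf Y,\mathbf Y')\ge c\theta\}\ge1/8$.*

Thus reproducing the shape of $n$ observations at a small resolution $\delta$ takes, in the worst case, the embedding to precision $\exp(-\Theta(n/\delta))$. The rotation is essential, because laws with arbitrarily close embeddings can have supports a fixed distance apart.

Call an estimator $T_n:\mathcal H\times\mathcal H^n\to\mathbb R$ *stable* if it is isometry-invariant and
$$
|T_n(y;\mathbf y)-T_n(y;\mathbf y')|^2\le \frac1n\sum_i\|y_i-y_i'\|^2 .
$$
For $0<a\le1/2$, let $\mathfrak D_a$ be the class of depth measures that have stable estimators with $r_n\le n^{-a}$ for all $n$.

**Corollary 3 (Optimal modulus).** *For $0<\eta\le1/3$,*
$$
\sup\big\{|D(y;P)-D(y;Q)|:\ D\in\mathfrak D_a,\ y\in\mathcal Y,\ P,Q\in\mathcal P,\ \gamma(P,Q)\le\eta\big\}\asymp\big(\log(1/\eta)\big)^{-a/(1+a)},
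$$
*with absolute implied constants. For the parametric rate $a=1/2$, the exponent is $1/3$.*

### 2.3 The choice of kernel

**Theorem 4 (Müntz condition).** *Let $k$ be a radial kernel, and let $S$ be the support of its mixing measure in $(0,\infty)$. Theorem 1 holds with $\gamma_k$ in place of $\gamma$ if and only if*
$$
\sum_{s\in S}\frac1s=\infty. \tag{3}
$$

*Remark.* Condition (3) holds whenever the mixing measure has a density. This covers the Laplace, Matérn and inverse multiquadric kernels at every bandwidth. It fails for the Gaussian kernel and for every finite mixture of Gaussian kernels.

### 2.4 Families of tolerance regions

A tolerance region can also be selected from a prescribed family, which calls for uniform convergence over that family. For a class $\mathcal F$ of functions, put
$$
u_n(\mathcal F)=\sup_{P\in\mathcal P}\mathbb E\sup_{f\in\mathcal F}|\widehat P_nf-Pf|.
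$$

**Theorem 5 (Learnable families).** *Let $\mathcal F$ be a class of $1$-Lipschitz functions $\mathcal Y\to[0,1]$ that is closed under composition with rotations. Then $u_n(\mathcal F)\to0$ if and only if, for every $\varepsilon>0$, there is $A<\infty$ with the following property: each $f\in\mathcal F$ admits $b\in\mathbb R$ and $h\in\mathcal H_\ell$ with*
$$
\|h\|_{\mathcal H_\ell}\le A,\qquad\sup_{\mathcal Y}|f-b-h|\le\varepsilon .
$$
*If $u_n(\mathcal F)\le\varepsilon/2$, one can take $A=\exp(Cn/\varepsilon)$.*

Apply this to the functions $\operatorname{dist}(\cdot,R)$, where $R$ ranges over a rotation-invariant family of nonempty subsets of $\mathcal Y$. If $u_n\to0$, every member satisfies
$$
R\subset\{y\in\mathcal Y:b+h(y)\le\varepsilon\}\subset\{y\in\mathcal Y:\operatorname{dist}(y,R)\le2\varepsilon\},
$$
with a common bound on the norm of $h$.

*Remark.* Without symmetry, learnable classes need not admit such kernel representations [17]. For halfspaces with a margin, approximations with exponential norm were constructed in [18]. Qualitative relatives of Theorem 5 occur in the theory of tame functions on topological groups [19].

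### 2.5 Conditional prediction regions from one regression

Let $P_x\in\mathcal P$ be the law of $Y$ given $X=x$. Fix a dimension-free depth $D$ and a kernel $k$ satisfying (3). Let $q_\alpha(P)$ be the lower $\alpha$-quantile of $D(Y;P)$ for $Y\sim P$. The population prediction region
$$
C^\alpha(x)=\{y\in\mathcal Y:D(y;P_x)\ge q_\alpha(P_x)\}
$$
has conditional coverage at least $1-\alpha$.

> **Algorithm 1: Prediction region from a conditional embedding**
>
> **Input:** data $\{(X_i,Y_i)\}_{i=1}^n$, a point $x$, a level $\alpha$ and a slack $0<\tau<\min(\alpha,1-\alpha)$.
>
> 1. Compute an estimate $\widehat\mu(x)\in\mathcal H_k$ of $\mu_{P_x}$, for example by kernel ridge regression. Negative weights are allowed.
> 2. Choose a finitely supported $\widetilde P_x\in\mathcal P$ that minimizes $\|\mu_P-\widehat\mu(x)\|_{\mathcal H_k}$ over $P\in\mathcal P$ to within $1/n$.
> 3. Return $\widehat C^\alpha(x)=\{y\in\mathcal Y:D(y;\widetilde P_x)\ge q_\alpha(\widetilde P_x)-\tau\}$.

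The measure in Step 2 exists by (2).

**Theorem 6 (Conditional validity).** *There is $\eta>0$, depending only on $D$, $k$ and $\tau$, such that whenever $2\|\widehat\mu(x)-\mu_{P_x}\|_{\mathcal H_k}+1/n\le\eta$,*
$$
C^{\alpha+\tau}(x)\subset\widehat C^\alpha(x)\subset\{y\in\mathcal Y:D(y;P_x)\ge q_{\alpha-\tau}(P_x)-2\tau\}.
$$
*In particular, $P_x(\widehat C^\alpha(x))\ge1-\alpha-\tau$.*

*Remark.* The statement is deterministic. Any consistency result for the conditional embedding, such as those in [20], therefore gives coverage conditionally on the data, at every $x$ where the embedding error is small. No model for the conditional distribution of the depth is needed.

## 3 Discussion

For bounded responses, replacing the Laplace depth by another invariant and continuous depth cannot enlarge the information available at a dimension-free rate. The shape of the regions may change, but the regions and their calibration remain uniformly continuous functions of one embedding, up to the slack in Theorem 6. A single Gaussian bandwidth lacks this property.

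These results describe what can be learned, and they do not claim that the kernel route is always efficient. Corollary 3 shows that a depth with a parametric rate may depend on the embedding with only a logarithmic modulus. We have not studied the computational cost of Algorithm 1. Discontinuous depths, such as halfspace depth, fall outside Definition 1. A version for scale-invariant depths over all laws, without a bound on the responses, remains open.

## Appendix: Proofs

Every configuration in $\mathcal H^n$ can be rotated into a fixed copy of $(\mathbb R^n)^n$. Two configurations have $\Delta=0$ exactly when their Gram matrices agree, in which case they differ by a rotation. Hence the configurations in a closed ball centered at $0$, taken modulo rotations, form a compact metric space under $\Delta$. In particular:

$(*)$ A continuous rotation-invariant function of $n$ points in such a ball is uniformly continuous for $\Delta$.

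### A.1 An approximation lemma

Let $V\cong\mathbb R^{n-1}$ be a subspace of $\mathcal H$. For $y\in\mathcal H$, write $v$ for its projection on $V$ and $r=\|y-v\|$.

**Lemma 7.** *Let $K\ge n$. Let $g$ be entire on $\mathbb C^{n-1}\times\mathbb C$ and even in the last variable, with $|g(z)|\le e^{K|z|}$. If $P,Q$ are laws on the unit ball and $\sigma=P-Q$, then*
$$
\Big|\int g(v,r)\,\sigma(dy)\Big|\le e^{C_0K}\gamma(P,Q)+e^{-K},
$$
*where $C_0$ is an absolute constant.*

*Proof.* **Step 1: expansion in Gaussian factors.** Fix $s\in[K,K+1]$ and set
$$
G(v,t)=e^{st}g\big(v,\sqrt{t-v\cdot v}\big),
$$
where $v\cdot v=\sum_jv_j^2$. This function is entire because $g$ is even in its last variable. For real $y$ and $t=\|y\|^2$, we have $g(v,r)=e^{-st}G(v,t)$. For complex $v$ and $|t|\le2$, we have $|G(v,t)|\le e^{6K+2K|v|}$.

If $|w|\le4/5$, then $|\log(1-w)|\le\log5<2$. Cauchy's estimate gives
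$$
G(v,-\log(1-w))=\sum_{j\ge0}G_j(v)w^j,\qquad|G_j(v)|\le(5/4)^je^{6K+2K|v|},
$$
with each $G_j$ entire.

On the unit ball, $w=1-e^{-t}$ satisfies $0\le\frac54w<\frac45$. Truncating the series at $J=\lceil60K\rceil$ therefore causes an error of at most $5e^{8K}(4/5)^J\le e^{-K}/2$. Expanding the powers $(1-e^{-t})^j$, we obtain on the unit ball
$$
\Big|g(v,r)-\sum_{l=0}^JH_l(v)e^{-(s+l)\|y\|^2}\Big|\le\tfrac12e^{-K}. \tag{4}
$$
Here each $H_l$ is entire, and $|H_l(v)|\le e^{CK+2K|v|}$ on $\mathbb C^{n-1}$.

**Step 2: one term.** Put $u=s+l$. Let $Z\in\mathbb C^{n-1}$ have density proportional to $e^{-2u|z|^2}$. Bargmann's reproducing formula [21] states that
$$
H(v)=\mathbb E\big[H(Z)e^{2u\,v\cdot\bar Z}\big]
$$
for every entire $H$ with $\mathbb E|H(Z)|^2<\infty$. Hence
$$
\int H_l(v)e^{-u\|y\|^2}\sigma(dy)=\mathbb E[H_l(Z)\Psi(Z)],\qquad\Psi(z)=\int e^{2u\,v\cdot\bar z-u\|y\|^2}\sigma(dy).
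$$
The same formula gives
$$
\mathbb E|\Psi(Z)|^2=\iint e^{2u\,v\cdot v'-u\|y\|^2-u\|y'\|^2}\sigma(dy)\sigma(dy')\le m_\sigma(u).
$$
The inequality holds because
$$
e^{2u\langle y,y'\rangle}-e^{2u\,v\cdot v'}=e^{2u\,v\cdot v'}\big(e^{2u\langle y-v,y'-v'\rangle}-1\big)
$$
is a positive semidefinite kernel.

Next, $4K|Z|\le4K+K|Z|^2$, and $\mathbb Ee^{K|Z|^2}=(1-K/(2u))^{-(n-1)}\le2^K$. Thus $\mathbb E|H_l(Z)|^2\le e^{CK}$. By Cauchy–Schwarz, the $l$-th term of the sum in (4) has $\sigma$-integral at most $e^{CK}m_\sigma(s+l)^{1/2}$ in absolute value.

**Step 3: choice of $s$.** By averaging, some $s\in[K,K+1]$ satisfies
$$
\sum_{l=0}^Jm_\sigma(s+l)\le\int_K^{K+J+1}m_\sigma(u)\,du\le CK^{3/2}\gamma(P,Q)^2 .
$$
The last inequality uses (1) and the Laplace mixing density. Sum over $l$ and apply (4), noting that $\sigma$ has total variation at most $2$. ∎

### A.2 Proof of Theorem 2(i)

By Kantorovich–Rubinstein duality, it suffices to bound $|\mathbb EF(\mathbf Y)-\mathbb EF(\mathbf Y')|$ for functions $F$ that are $1$-Lipschitz for $\Delta$. Extend $F$ to $\mathcal H^n$ with the same Lipschitz constant. Normalize it so that $F(\mathbf0)=0$, and truncate its values to $[-1,1]$. The truncation does not affect configurations in the unit ball.

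Let $K\ge n$ and $\psi(\zeta)=(1-4|\zeta|^2/K^2)_+$ on $\mathbb R^n$. Let $p$ be the probability density proportional to $|\widehat\psi|^2$. It is radial, and its Fourier transform is supported in the ball of radius $K$. By Plancherel's identity,
$$
\int|\xi|^2p(\xi)\,d\xi=\frac{\int|\nabla\psi|^2}{\int\psi^2}=\frac{2n(n+4)}{K^2}\le\frac{10n^2}{K^2}.
$$

For $\mathbf y\in(\mathbb R^n)^n$, put
$$
\widetilde F(\mathbf y)=\mathbb EF(y_1+\xi_1,\dots,y_n+\xi_n),
$$
where the $\xi_i$ are independent with density $p$. This function is invariant under $O(n)$, so it depends only on the Gram matrix. It therefore extends to an invariant function on $\mathcal H^n$, and $|\widetilde F-F|\le\sqrt{10}\,n/K$ everywhere.

Fix all arguments of $\widetilde F$ but one, and let $V$ be a subspace of dimension $n-1$ containing them. As a function of the remaining argument, $\widetilde F$ has the form $g(v,r)$. Here $g$ is even in $r$, and it is the convolution of $p$ with a function on $\mathbb R^n$ bounded by $1$.

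By the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems, a function bounded by $1$ with spectrum in the ball of radius $K$ has an entire extension with $|g(z)|\le e^{K|\operatorname{Im}z|}$. So Lemma 7 applies. Replacing $P_i$ by $Q_i$ one index at a time gives
$$
|\mathbb EF(\mathbf Y)-\mathbb EF(\mathbf Y')|\le\frac{7n}K+n\big(e^{C_0K}\eta+e^{-K}\big).
$$
Take $K=\log(1/\eta)/(C_0+1)$. If $K\ge n$, the right side is at most $9n/K$. Otherwise the trivial bound $2$ suffices. ∎

### A.3 Proof of Theorem 2(ii)

**Construction.** Let $d\ge1$ be chosen below, and put $K=\max\{d,\lceil1+2\log_2(1/\eta)\rceil\}$. Let $\lambda'$ be uniform on the ball of radius $1/2$ in $\mathbb R^d$. By Carathéodory's theorem, some law $\lambda$ on this ball has the same moments as $\lambda'$ up to degree $K$ and has at most
$$
M=\binom{K+d}d\le(2eK/d)^d
$$
atoms.

Let $\kappa$ be uniform on the vertices $\{\pm d^{-1/2}\}^d$. Take $Z\sim(\kappa+\lambda)/2$ and $Z'\sim(\kappa+\lambda')/2$. Independently, let $E$ be uniform on $N\ge\max(2^K,100n^2)$ orthonormal vectors orthogonal to $\mathbb R^d$. Define $P,Q\in\mathcal P$ as the laws of $(Z+E)/4$ and $(Z'+E)/4$.

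**The embeddings are close.** Put $\sigma_0=(\lambda-\lambda')/2$ and $\varphi(t)=\exp(-\sqrt{2+t}/4)$. Then
$$
\gamma(P,Q)^2\le\Big|\iint\varphi(|z-z'|^2)\,\sigma_0(dz)\sigma_0(dz')\Big|+\frac1N .
$$
The function $\varphi$ is analytic and bounded by $1$ on $|t|<2$, so its $j$-th Taylor coefficient has modulus at most $2^{-j}$. Each monomial of $|z-z'|^{2j}$ has degree at most $j$ in one of the two variables. The terms with $j\le K$ therefore integrate to zero. Since $|z-z'|\le1$, we get $\gamma(P,Q)^2\le2^{1-K}\le\eta^2$.

**Large $n$: a good event.** We use the following bound [22, Theorem 4.6.1]. Let an $m\times d$ matrix, $m\ge d$, have independent, centered, isotropic rows with sub-Gaussian norm at most an absolute constant. With probability at least $1-2e^{-t^2}$, all its singular values lie within $C(\sqrt d+t)$ of $\sqrt m$.

The vectors $Z$ and $Z'$ are centered. Their common covariance is a multiple of the identity between $1/(2d)$ and $1/d$. The vector $\sqrt d\,Z'$ is sub-Gaussian with an absolute constant. The same holds for $\sqrt d\,Z$. Indeed, for a unit vector $w$, the moment $\mathbb E\langle w,Z\rangle^{2j}$ equals that of $Z'$ when $2j\le K$, and otherwise it is at most $1\le(2j/d)^j$.

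Take any coupling of the two samples. Let $\mathbf Z,\mathbf Z'$ be the $d\times n$ matrices with columns $Z_i,Z_i'$. Let $I=\{i:|Z_i'|=1\}$, and let $J$ be its complement. Choose $d=\lfloor n/A_0\rfloor$, where $A_0$ is a large absolute constant. For $n\ge n_0$, with $n_0$ absolute, the following hold together with probability at least $3/4$:

- within each sample, the vectors $E_i$ are distinct;
- $|I|\ge n/3$ and $|J|\ge n/3$;
- $\|\mathbf Z\|_{\rm op}\le C$ and $\|\mathbf Z'\|_{\rm op}\le C$;
- $(\mathbf Z'_I)^\top$ is injective, and its Moore–Penrose inverse $W$ has norm at most $1$.

**Large $n$: counting.** Suppose that these conditions hold and that $\Delta(\mathbf Y,\mathbf Y')<\delta:=c_0d/K$. View the samples as operators $\mathbb R^n\to\mathcal H$. They have norm at most $C$, and their Gram matrices are $(\mathbf Z^\top\mathbf Z+\mathrm{Id})/16$ and $(\mathbf Z'^\top\mathbf Z'+\mathrm{Id})/16$. Some rotation $U$ satisfies $\|U\mathbf Y-\mathbf Y'\|_{\rm HS}\le\delta\sqrt n$. Consequently,
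$$
\|\mathbf Z^\top\mathbf Z-\mathbf Z'^\top\mathbf Z'\|_{\rm HS}\le C\delta\sqrt n .
$$
Taking the $I\times J$ block and multiplying by $W$ gives
$$
\|\mathbf Z'_J-W\mathbf Z_I^\top\mathbf Z_J\|_{\rm HS}\le C\delta\sqrt n. \tag{5}
$$

An observation built from a vertex has norm $\sqrt2/4$. Every other observation has norm at most $\sqrt5/8$, which is smaller by more than $1/14$. Hence $Z_i$ is a vertex for all but at most $200\delta^2n$ indices $i\in I$. Given $I$, this leaves at most
$$
2^n\,2^{dn}M^{|J|+200\delta^2n}\le8^{dn}M^{|J|}
$$
possible matrices $\mathbf Z$. The inequality holds for small $c_0$, because $\delta^2\log(2eK/d)\le2c_0^2$.

Condition on $I$ and $\mathbf Z'_I$, which determine $W$. The columns of $\mathbf Z'_J$ are then independent and uniform on a ball of volume at least $d^{-d/2}$. A ball of radius $\rho$ in $\mathbb R^{d|J|}$ has volume at most $(C\rho/\sqrt{d|J|})^{d|J|}$. So, for each fixed candidate $\mathbf Z$, the event (5) has conditional probability at most $(C\delta)^{d|J|}$.

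A union bound over the candidates gives probability at most
$$
8^{dn}(2eCc_0)^{d|J|}\le1/4
$$
for small $c_0$, since $|J|\ge n/3$. This event involves only the second sample, so the bound holds under every coupling. Thus $\Delta\ge\delta\ge c\theta$ with probability at least $1/2$.

**Small $n$.** For $n<n_0$, take $d=1$. The norm $\|Y_1\|$ takes at most $K+2$ values. The event $|Z_1'|\in[1/4,1/2]$ has probability $1/4$, and on it $\|Y_1'\|$ has a density bounded by an absolute constant. Hence, with probability at least $1/8$, $\|Y_1'\|$ is at distance at least $c/K$ from all those values. Since $\Delta\ge n_0^{-1/2}\big|\|Y_1\|-\|Y_1'\|\big|$, the claim follows. ∎

### A.4 Proof of Theorem 1

Clearly (b) implies (a). If (c) holds, then (2) and Markov's inequality bound the expectation in (b) by $\varepsilon+1/(n\eta^2)$. So (c) implies (b).

Assume (a). We may truncate $T_n$ to $[0,1]$. Choose $n$ with $r_n\le\varepsilon$, and let $N\ge n^2/\varepsilon$. Draw $N$ observations from $P$, resample $n$ of them with replacement, and apply $T_n$ to the resample.

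Conditionally on the original observations, the resample is an independent sample from $\widehat P_N\in\mathcal P$. Thus $\mathbb E|T_n-D(y;\widehat P_N)|\le\varepsilon$. The resampled indices are distinct with probability at least $1-\varepsilon$, and given this event the resample has law $P^{\otimes n}$. Thus $\mathbb E|T_n-D(y;P)|\le2\varepsilon$. Together these give
$$
\mathbb E|D(y;\widehat P_N)-D(y;P)|\le3\varepsilon\qquad(y\in\mathcal Y,\ P\in\mathcal P). \tag{6}
$$

Now $D(y;\widehat P_N)=F(Y_1-y,\dots,Y_N-y)$, where $F(\mathbf z)=D(0;N^{-1}\sum_i\delta_{z_i})$. By Definition 1 and $(*)$, $F$ is uniformly continuous for $\Delta$ on configurations in the unit ball.

Translation by $-y$ carries $P$ and $Q$ into the unit ball and preserves $\gamma$. Theorem 2(i) therefore provides $\eta>0$, independent of $y$, $P$ and $Q$, such that
$$
\gamma(P,Q)\le\eta\quad\Longrightarrow\quad|\mathbb ED(y;\widehat P_N)-\mathbb ED(y;\widehat Q_N)|\le\varepsilon .
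$$
With (6), this gives $|D(y;P)-D(y;Q)|\le7\varepsilon$, which proves (c). ∎

### A.5 Proof of Corollary 3

Put $L=\log(1/\eta)$ and $n=\lceil L^{1/(1+a)}\rceil$. For a stable estimator, $T_n(0;\cdot)$ is $1$-Lipschitz for $\Delta$. Translating by $-y$ and applying Theorem 2(i) gives
$$
|D(y;P)-D(y;Q)|\le2n^{-a}+Cn/L\le CL^{-a/(1+a)}.
$$

For the lower bound, take $P,Q$ from Theorem 2(ii) and let $\delta=c\theta$. We may assume $c\le1/4$. Since $n^{1+a}\le4L$, we have $cL^{-a/(1+a)}\le\delta\le n^{-a}$.

Apply duality to the metric $\min(\Delta,\delta)$, and extend the resulting function to $\mathcal H^n$. This gives $F:\mathcal H^n\to[0,\delta]$ that is $1$-Lipschitz for $\Delta$, and whose means under $P^{\otimes n}$ and $Q^{\otimes n}$ differ by at least $\delta/8$. For a law $R$, define
$$
D(y;R)=\int F(y_1-y,\dots,y_n-y)\,R^{\otimes n}(d\mathbf y).
$$
This satisfies Definition 1, and $|D(0;P)-D(0;Q)|\ge\delta/8$.

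It remains to check that $D\in\mathfrak D_a$. For a sample size $N<n$, the zero estimator has risk at most $\delta\le N^{-a}$. For $N\ge n$, average $F$ over all ordered $n$-tuples of distinct indices. This U-statistic is stable by Jensen's inequality. By Hoeffding's variance bound, its risk is at most $\delta\sqrt{n/N}\le N^{-a}$. ∎

### A.6 Proof of Theorem 4

We use Müntz's theorem on an interval away from the origin [23, Section 4.2], after the substitution $x=e^{-t}$. It states that, for $b>0$ and $S\subset(0,\infty)$, the functions $1$ and $e^{-st}$, $s\in S$, span a dense subspace of $C[0,b]$ if and only if (3) holds.

**Sufficiency.** Suppose that $k$ satisfies (3), and that $\gamma_k(P_j,Q_j)\to0$ with $P_j,Q_j\in\mathcal P$. The functions $m_{P_j-Q_j}$ are nonnegative and $4$-Lipschitz. By (1), they tend to zero at every point of $S$.

Let $k'$ be any radial kernel. As a function of $t=\|y-z\|^2\in[0,1]$, it is within $\varepsilon$ of a finite sum $b_0+\sum_ib_ie^{-s_it}$ with $s_i\in S$. Integrating twice against $P_j-Q_j$ gives $\limsup_j\gamma_{k'}(P_j,Q_j)^2\le4\varepsilon$. Hence $\gamma_{k'}(P_j,Q_j)\to0$.

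The Laplace kernel also satisfies (3). So $\gamma_k$ and $\gamma$ are uniformly equivalent on $\mathcal P$, and Theorem 1 transfers to $k$.

**Necessity.** Suppose that (3) fails. By the Hahn–Banach theorem, a nonzero signed measure on $[0,1/4]$ annihilates $1$ and every $e^{-st}$ with $s\in S$. Normalize its Jordan parts to obtain distinct laws $\lambda,\lambda'$.

Let $E$ be uniform on $N$ orthonormal vectors. Let $P_N$ and $Q_N$ be the laws of $\sqrt T\,E$, where $T$ is independent of $E$ and has law $\lambda$ or $\lambda'$, respectively. For $s\in S$, the pairs of distinct vectors contribute
$$
\Big(1-\frac1N\Big)\Big(\int e^{-st}(\lambda-\lambda')(dt)\Big)^2=0
$$
to $m_{P_N-Q_N}(s)$. Hence $\gamma_k(P_N,Q_N)^2\le4/N$.

The Laplace transforms of $\lambda$ and $\lambda'$ differ at some $u>0$. The depth $D(y;P)=\int e^{-u\|y-z\|^2}P(dz)$ is dimension-free, but $D(0;P_N)-D(0;Q_N)$ is a nonzero constant. Thus (c) fails for $\gamma_k$. ∎

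### A.7 Proof of Theorem 5

If the approximation property holds, (2) gives $u_n(\mathcal F)\le2\varepsilon+An^{-1/2}$.

Conversely, suppose that $u_n(\mathcal F)\le\varepsilon/2$. The function
$$
F(y_1,\dots,y_{2n})=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f(y_i)-f(y_{n+i})\big)\Big|
$$
is $2$-Lipschitz for $\Delta$. Its mean under $P^{\otimes2n}$ is at most $\varepsilon$. Its mean under $P^{\otimes n}\otimes Q^{\otimes n}$ is at least $\sup_f|Pf-Qf|$.

By Theorem 2(i), this supremum is at most $2\varepsilon$ whenever $\gamma(P,Q)\le1/A$, where $A=\exp(Cn/\varepsilon)$. Since $0\le f\le1$, it follows that
$$
|Pf-Qf|\le2\varepsilon+A\gamma(P,Q)\qquad(P,Q\in\mathcal P,\ f\in\mathcal F). \tag{7}
$$

Fix $f\in\mathcal F$ and a finite set $B\subset\mathcal Y$. Suppose that no $b+h$ with $\|h\|_{\mathcal H_\ell}\le A$ is within $\varepsilon$ of $f$ on $B$. Separation in $\mathbb R^B$ then gives a signed measure of total mass zero and total variation $2$. Writing it as $P-Q$, we get $Pf-Qf>2\varepsilon+A\gamma(P,Q)$, which contradicts (7).

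So for each nonempty finite $B$, the admissible pairs $(b,h)$ form a nonempty, bounded, closed and convex subset of $\mathbb R\times\mathcal H_\ell$. These sets are weakly compact and have the finite intersection property. Any common point gives the approximation on all of $\mathcal Y$. ∎

### A.8 Proof of Theorem 6

Write $P=P_x$ and $Q=\widetilde P_x$. Step 2 of the algorithm ensures that $\gamma_k(P,Q)\le\eta$. By A.6, we can make $\gamma(P,Q)$ as small as we wish by decreasing $\eta$. By Theorem 1, we may therefore assume that
$$
\sup_{y\in\mathcal Y}|D(y;P)-D(y;Q)|\le\tau/2. \tag{8}
$$

Put $\varepsilon=\tau^2/14$ and choose $N$ as in (6). The function
$$
(y_0,\dots,y_N)\mapsto D\Big(y_0;\frac1N\sum_{i=1}^N\delta_{y_i}\Big)
$$
is continuous and rotation-invariant. For small $\eta$, $(*)$ and Theorem 2(i) give a coupling of $P^{\otimes(N+1)}$ and $Q^{\otimes(N+1)}$ under which its two values differ by at most $\varepsilon$ in mean absolute value. By (6),
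$$
\mathbb E|D(Y_0;P)-D(Y_0';Q)|\le7\varepsilon .
$$
So the two depths differ by more than $\tau/2$ with probability at most $\tau$. It follows that
$$
q_{\alpha-\tau}(P)-\tau/2\le q_\alpha(Q)\le q_{\alpha+\tau}(P)+\tau/2 .
$$
Together with (8), this gives both inclusions. ∎
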